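\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\one}{\mathbf 1}

\title{Uniqueness, oscillations, and multistability in spreading\\ with local activity feedback on general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Pathological proteins alter neuronal activity, and activity alters their spread. Alexandersen and Bassett studied this loop in a mean-field susceptible--infected--susceptible model with first-order activity at each node. For homogeneous states on regular graphs, they excluded oscillations, excluded multistability under opposite-sign monotone couplings, and bounded the number of endemic states. Here we drop both homogeneity and regularity. We give a necessary and sufficient condition on the couplings for the endemic state to be unique on every strongly connected weighted network. A strict form of this condition gives global convergence when activity is fast, with an explicit timescale bound that does not depend on the network. A counterexample shows that some timescale restriction is necessary. Opposite-sign couplings that strictly violate the condition produce bistability on two nodes and stable oscillations on four, at every timescale ratio. On undirected networks, an energy function excludes oscillations for reinforcing couplings that satisfy a curvature bound. Finally, polynomial couplings of degrees $m$ and $n$ give at most $(mn+2)^N-1$ simple endemic equilibria on $N$ nodes, and this number is attained, on networks with self-loops, whenever $mn$ is odd.
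\end{abstract}

\section{Introduction}

A process that spreads over a network can change the nodes that transmit it. In Alzheimer's disease, for instance, neuronal activity enhances the propagation of tau~\cite{wu}, while tau can suppress activity~\cite{busche}. Without such feedback, mean-field susceptible--infected--susceptible (SIS) spreading is simple on every strongly connected network. Infection dies out at or below a spectral threshold and approaches a unique endemic state above it~\cite{ly}. It is natural to ask which feedback loops preserve this picture.

Alexandersen and Bassett~\cite{ab} coupled SIS spreading to an activity process that modulates the outward transmission of each node. On general networks, they analyzed the dynamics near the epidemic threshold. Their global results concern homogeneous states on regular graphs, for which the system is planar. In that setting there are no periodic orbits, opposite-sign monotone couplings give at most one endemic equilibrium (the \emph{sign rule}), and polynomial couplings of degrees $m$ and $n$ give at most $mn+1$. They left open whether the first two conclusions survive outside the homogeneous reduction.

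We study all three conclusions in the full network system, with the same first-order activity. The sign rule turns out to be false, even on regular graphs. It is replaced by a two-sided bound on a single function $E$, the elasticity of a node's steady output with respect to its input. If $|E|<1$ at all positive infection levels, then on every network there is at most one endemic state, and it is stable. If, in addition, invasion is nondegenerate and activity is fast enough, this state attracts every infected initial condition. If $|E|>1$ somewhere, then small regular networks have several endemic states or periodic orbits. For reinforcing feedback with a curvature bound, we exclude periodic orbits on all undirected networks, including multistable ones. We also extend the polynomial bound, for simple equilibria, to every network in terms of its principal minors.

Section~\ref{sec:general} proves the results on uniqueness and convergence. Section~\ref{sec:regular} describes what happens when their hypotheses fail, and Section~\ref{sec:count} counts equilibria. Earlier work is compared in Section~\ref{sec:discussion}. The three longest proofs are in the appendices.

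\section{Endemic uniqueness and stability on general networks}
\label{sec:general}

We first characterize the couplings for which no network has two endemic states. We then give two routes to global convergence. One contracts the range of fluctuations, and the other uses an energy function.

\subsection{Network dynamics and the feedback elasticity}

A \emph{network} is a nonzero irreducible matrix $W\geq0$ of size $N$, with spectral radius $\rho$. As in~\cite{ab}, it may be weighted and directed, and diagonal entries are not excluded. It is \emph{regular} if $W\one=\rho\one$. Let $\Phi$ and $H$ be the smooth activity-to-transmission and pathology-to-activity couplings, with $H(0)=0$. Write $\phi(y)=\Phi(a+y)$, where $a$ is the baseline activity. The model is
\begin{equation}
\label{eq:model}
\boxed{
\dot x_i=\beta(1-x_i)\sum_jW_{ij}\phi(y_j)x_j-\zeta x_i,
\qquad
\dot y_i=-y_i+H(x_i),
}
\end{equation}
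with $\beta,\zeta>0$. Its homogeneous solutions on regular graphs are those of~\cite[Sec.~3]{ab}. Activity relaxes at rate one, so small $\zeta$ means that activity is fast relative to clearance.

Fix a compact interval $Y\supseteq H([0,1])$ and assume that $\phi>0$ on $Y$. All solutions are taken in the forward invariant set $[0,1]^N\times Y^N$. Define
\[
g=\phi\circ H,\qquad f(x)=xg(x),\qquad w(x)=\frac{x}{1-x},\qquad
\tau=\frac\beta\zeta,\qquad \beta_c=\frac{\zeta}{\rho g(0)}.
\]
Scalar functions act on vectors componentwise. In terms of the output $q_i=x_i\phi(y_i)$ and the input $r_i=\tau(Wq)_i$ of node $i$,
\begin{equation}
\label{eq:node}
\dot x_i=\zeta\bigl[(1-x_i)r_i-x_i\bigr].
\end{equation}
An equilibrium is \emph{endemic} if $x\neq0$. By irreducibility, the endemic equilibria are exactly the points with $x\in(0,1)^N$, $y=H(x)$, and
\begin{equation}
\label{eq:equilibrium}
w(x)=\tau Wf(x).
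\end{equation}
We define the elasticity $E$ and the loop gain $\gamma$ by
\begin{equation}
\label{eq:E}
\boxed{
E(x)=\frac{d\log f}{d\log w}=1-x+x\gamma(x),
\qquad
\gamma(x)=(1-x)\frac{g'(x)}{g(x)}.
}
\end{equation}
Thus $E(0)=1$ and $E(1)=0$. Opposite-sign monotone couplings have $\gamma\leq0$, and hence $E(x)\leq1-x$.

\subsection{Local stability of endemic states}

At an endemic equilibrium, put $k_i=1/(1-x_i)$ and $P_{ij}=\tau W_{ij}f(x_j)/w(x_i)$. The matrix $P$ is row stochastic by~\eqref{eq:equilibrium}. In the variables $\xi_i=\delta x_i/x_i$ and $\psi_i=\delta y_i$, the linearization is
\begin{equation}
\label{eq:linear}
\dot\xi_i=\zeta\bigl[(P\chi)_i-k_i\xi_i\bigr],
\qquad
\dot\psi_i=-\psi_i+x_iH'(x_i)\xi_i,
\qquad
\chi_i=\xi_i+\frac{\phi'(y_i)}{\phi(y_i)}\psi_i.
\end{equation}

\begin{lemma}
\label{lem:local}
An endemic equilibrium with $|E(x_i)|<1$ for all $i$ is locally exponentially stable, for every $\zeta>0$.
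\end{lemma}

\begin{proof}
Suppose that $(\xi,\psi)$ is an eigenvector with $\operatorname{Re}\lambda\geq0$. Since $1+x_ig'(x_i)/g(x_i)=k_iE(x_i)$, Eq.~\eqref{eq:linear} gives
\[
\chi_i=\frac{\lambda+k_iE(x_i)}{\lambda+1}\,\frac{\zeta}{\lambda+\zeta k_i}\,(P\chi)_i.
\]
For real $b$, expanding the squares shows that $|\lambda+b|\leq\max(1,|b|)\,|\lambda+1|$. The factor in front of $(P\chi)_i$ therefore has modulus at most $\max(1-x_i,|E(x_i)|)<1$. Taking the largest $|\chi_i|$ gives $\chi=0$. Then $\xi=0$ and $\psi=0$, a contradiction.
\end{proof}

\subsection{An exact criterion for uniqueness}

Consider the two functions
\[
F_-(x)=\frac{f(x)}{w(x)}=(1-x)g(x),
\qquad
F_+(x)=f(x)w(x)=\frac{x^2g(x)}{1-x}.
\]
On $(0,1)$, the derivative $F_\pm'$ has the sign of $E\pm1$. The homogeneous theory involves only $F_-$.

\begin{theorem}
\label{thm:unique}
The following are equivalent.
\begin{enumerate}
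\item[(a)] On $(0,1)$, $F_-$ is strictly decreasing and $F_+$ is strictly increasing.
\item[(b)] For every network and every $\zeta$, all solutions tend to the disease-free state when $\beta\leq\beta_c$, and there is exactly one endemic equilibrium when $\beta>\beta_c$.
\item[(c)] The single edge $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ has at most one endemic equilibrium for each $\tau$.
\end{enumerate}
If $|E|<1$ on $(0,1)$, these statements hold and the endemic equilibrium is locally exponentially stable.
\end{theorem}

We use two facts about the $\omega$-limit set $\Omega$ of a solution. Superscripts $+$ and $-$ denote maxima and minima over $\Omega$. Every point of $\Omega$ lies on a complete orbit in $\Omega$, so $\dot x_i=0$ wherever $x_i$ is extremal. By~\eqref{eq:node},
\begin{equation}
\label{eq:extrema}
x_i^+<1,\qquad r_i^-\leq w(x_i^-)\leq w(x_i^+)\leq r_i^+.
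\end{equation}
Along these orbits,
\begin{equation}
\label{eq:memory}
y_i(t)=\int_0^\infty e^{-s}H\bigl(x_i(t-s)\bigr)\,ds,
\qquad\text{and so}\qquad
\phi(y_i)\in g\bigl([x_i^-,x_i^+]\bigr)
\end{equation}
by the intermediate value theorem.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Assume (a), and let $\ell,\pi>0$ be left and right Perron vectors of $W$.

\emph{Extinction.} Let $\beta\leq\beta_c$. If $x_j^+>0$ and $0\leq v\leq x_j^+$, then $(1-x_j^+)g(v)<g(0)$. This is clear for $v=0$, and otherwise follows from $F_-(v)<F_-(0)$. Hence~\eqref{eq:memory} gives $q_j^+\leq g(0)w(x_j^+)$, with strict inequality when $x_j^+>0$. If $x^+\neq0$, then~\eqref{eq:extrema} yields
\[
\ell^\top w(x^+)\leq\tau\rho\,\ell^\top q^+<\tau\rho g(0)\,\ell^\top w(x^+).
\]
This is impossible because $\tau\rho g(0)\leq1$. Thus $\Omega=\{(0,0)\}$.

\emph{Existence.} Let $\beta>\beta_c$. The function $f$ increases near zero and is positive on $(0,1]$. For small $\varepsilon>0$, every $x$ in the box $\varepsilon\pi\leq x\leq\one$ therefore satisfies
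\[
\tau Wf(x)\geq\tau Wf(\varepsilon\pi)=\varepsilon\tau\rho g(0)\pi+O(\varepsilon^2)\geq w(\varepsilon\pi).
\]
The map $x\mapsto w^{-1}(\tau Wf(x))$ preserves this box, and Brouwer's theorem gives a solution of~\eqref{eq:equilibrium}.

\emph{Uniqueness.} Condition (a) says that
\[
|\log f(s)-\log f(t)|<|\log w(s)-\log w(t)|\qquad(s\neq t).
\]
For distinct endemic equilibria $x$ and $x'$, it follows that
\[
D':=\max_j\Bigl|\log\frac{f(x_j)}{f(x_j')}\Bigr|<D:=\max_i\Bigl|\log\frac{w(x_i)}{w(x_i')}\Bigr|.
\]
But~\eqref{eq:equilibrium} and $W\geq0$ give $D\leq D'$. This proves (b), and (b) implies (c).

Now assume (c). If $F_-(s)=F_-(t)$, then $(s,s)$ and $(t,t)$ are equilibria of the edge for $\tau=1/F_-(s)$. If $F_+(s)=F_+(t)$, then $(s,t)$ and $(t,s)$ are equilibria for $\tau=w(s)/f(t)=w(t)/f(s)$. Both functions are therefore injective on $(0,1)$. They are positive there and $F_-(1)=F_+(0)=0$, which gives (a).

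Finally, $|E|<1$ implies (a), and Lemma~\ref{lem:local} gives stability.
\end{proof}

\subsection{Global convergence}

To pass from local to global stability, we introduce three constants that depend only on the couplings and on $Y$:
\[
c=\inf_{0<x\leq1}\frac{1-|E(x)|}{x},
\qquad
L=\max_Y\Bigl|\frac{\phi'}{\phi}\Bigr|\,\max_{[0,1]}|H'|,
\qquad
\Lambda=\frac{\max_{[0,1]}g}{\min_{[0,1]}g}.
\]
Near $x=0$, the quotient defining $c$ equals $1-\gamma(x)$. Hence $c>0$ exactly when $|E|<1$ on $(0,1)$ and $\gamma(0)<1$. The last inequality describes nondegenerate forward invasion, since the quadratic center-manifold coefficient $c_2$ of~\cite{ab} is here a positive multiple of $\gamma(0)-1$.

\begin{theorem}
\label{thm:global}
Suppose that either
\begin{equation}
\label{eq:fast}
\boxed{c>0\quad\text{and}\quad 2L\Lambda\zeta\leq c,}
\end{equation}
or that $|\gamma|<1$ on $(0,1)$, with $\zeta$ arbitrary. Then, on every network and for every $\beta>\beta_c$, each solution with $x(0)\neq0$ converges to the unique endemic equilibrium.
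\end{theorem}

\begin{proof}
Either hypothesis gives $|E|<1$ on $(0,1)$, so Theorem~\ref{thm:unique} applies.

\emph{Persistence.} Let $z=\ell^\top x$. Since $\dot z\geq-\zeta z$, we have $z>0$ at all times. Suppose that $\inf z=0$, and for large $p$ let $t_p$ be the first time at which $z=1/p$. Then $t_p\to\infty$, $\dot z(t_p)\leq0$, and $z(t_p-s)\leq e^{\zeta s}/p$ for $0\leq s\leq t_p$. By dominated convergence,
\[
y(t_p)=e^{-t_p}y(0)+\int_0^{t_p}e^{-s}H\bigl(x(t_p-s)\bigr)\,ds\longrightarrow0.
\]
Hence $\dot z(t_p)/z(t_p)\to\beta\rho g(0)-\zeta>0$, a contradiction. So $x\neq0$ on $\Omega$. If $x_i=0$ at a point of $\Omega$, then $\dot x_i=0$ there, so $x_j=0$ whenever $W_{ij}>0$. Irreducibility would give $x=0$. Thus all $x_i^-$, $q_i^-$, and $r_i^-$ are positive.

\emph{Contraction at one node.} Fix a node and omit its index. If $r^+=r^-$, then $x$, $y$, and $q$ are constant on $\Omega$ by~\eqref{eq:extrema} and~\eqref{eq:memory}. We claim that
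\begin{equation}
\label{eq:contract}
r^+>r^-\quad\Longrightarrow\quad \frac{q^+}{q^-}<\frac{r^+}{r^-}.
\end{equation}
Define $I=[\underline x,\overline x]$ by $w(\underline x)=r^-$ and $w(\overline x)=r^+$, so that $x\in I$ on $\Omega$. Set
\[
D=\log\frac{r^+}{r^-}=\int_I\frac{ds}{s(1-s)},
\qquad
\Delta=\log\frac{1-\underline x}{1-\overline x}=\int_I\frac{ds}{1-s}>0.
\]
Write $\osc$ for the maximum minus the minimum. Since $\log(\overline x/\underline x)=D-\Delta$, Eq.~\eqref{eq:memory} gives
\[
\log\frac{q^+}{q^-}\leq D-\Delta+\osc_I\log g.
\]
If $|\gamma|<1$, the last term is at most $\int_I|\gamma(s)|(1-s)^{-1}ds<\Delta$, and~\eqref{eq:contract} follows. It also follows whenever $\Delta>\log\Lambda$.

It remains to treat $\Delta\leq\log\Lambda$ under~\eqref{eq:fast}. In this case the node moves slowly. Indeed, on $\Omega$,
\[
|\dot x|=\zeta(1-x)|r-w(x)|\leq\zeta(1-\underline x)(r^+-r^-)=\zeta(e^\Delta-1).
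\]
By~\eqref{eq:memory}, $|y-H(x)|\leq\zeta(e^\Delta-1)\max|H'|$, and therefore
\[
|\log q-\log f(x)|\leq L\zeta(e^\Delta-1).
\]
The definition of $c$ gives
\[
\osc_I\log f\leq\int_I\frac{|E(s)|}{s(1-s)}\,ds\leq D-c\Delta.
\]
Combining these bounds with $e^\Delta-1<\Delta e^\Delta\leq\Lambda\Delta$, we obtain
\[
\log\frac{q^+}{q^-}\leq D-c\Delta+\frac c\Lambda(e^\Delta-1)<D.
\]
This proves~\eqref{eq:contract}.

\emph{Closing the loop.} Let $R=\max_jq_j^+/q_j^-$. Since $W\geq0$, every node satisfies $r_i^+/r_i^-\leq(Wq^+)_i/(Wq^-)_i\leq R$. If $R>1$, a node attaining $R$ has nonconstant input, and~\eqref{eq:contract} gives $R<R$. Hence $R=1$ and all inputs are constant on $\Omega$. Thus $\Omega$ is a single endemic equilibrium.
\end{proof}

For example, opposite-sign linear couplings have $g(x)=g(0)(1-\delta x)$ with $0\leq\delta<1$. Then $|\gamma|\leq\delta$, so convergence is global on every network and at every timescale ratio.

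\subsection{Exclusion of oscillations on undirected networks}

Strong reinforcing feedback violates the uniqueness criterion. On undirected networks, oscillations can still be ruled out for a class of such couplings, however many equilibria there are.

\begin{theorem}
\label{thm:energy}
Let $W=W^\top$. Suppose that $H$ is strictly increasing on $[0,1]$ and that
\begin{equation}
\label{eq:curvature}
\phi'(y)>0,\qquad \bigl(H(s)-y\bigr)\phi''(y)\leq\phi'(y)
\qquad(s\in[0,1],\ y\in Y).
\end{equation}
Then, for all $\beta,\zeta>0$, every solution approaches the set of equilibria. In particular, there are no nonconstant periodic orbits.
\end{theorem}

\begin{proof}
The inputs $r_i$ are bounded. By~\eqref{eq:node}, there is $x_{\max}<1$ such that $x(t)$ eventually remains in $[0,x_{\max}]^N$. Let $v(y)\in[0,x_{\max}]$ be the point at which $H$ is closest to $y$. Then $v$ is continuous, and $(H(x)-y)(x-v(y))\geq0$ for $x\in[0,x_{\max}]$. Define
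\begin{align*}
K(s,y)&=\frac{\phi'(y)}{1-s}+\frac{\phi'(y)-(H(s)-y)\phi''(y)}{\zeta}>0,\\
\Psi(x,y)&=\int_0^xw(s)\Bigl[\phi(y)+\frac{\phi'(y)(H(s)-y)}{\zeta}\Bigr]ds
+\int_0^y\!\!\int_0^{v(u)}w(s)K(s,u)\,ds\,du.
\end{align*}
Using $(sw)'=w+w/(1-s)$, we find at each node
\[
\Psi_x=w(x)\Bigl[\phi+\frac{\phi'\dot y}{\zeta}\Bigr],
\qquad
\Psi_y=xw(x)\phi'-\int_{v(y)}^xw(s)K(s,y)\,ds.
\]
On the other hand,~\eqref{eq:node} gives
\[
r\dot q=\Bigl[w(x)+\frac{\dot x}{\zeta(1-x)}\Bigr]\bigl(\phi\dot x+x\phi'\dot y\bigr).
\]
By symmetry, $\sum_ir_i\dot q_i$ is the time derivative of $\frac\tau2q^\top Wq$. The energy $\mathcal E=\sum_i\Psi(x_i,y_i)-\frac\tau2q^\top Wq$ therefore satisfies
\[
\dot{\mathcal E}=-\sum_i\left[\frac{\phi(y_i)\dot x_i^2}{\zeta(1-x_i)}
+\bigl(H(x_i)-y_i\bigr)\int_{v(y_i)}^{x_i}w(s)K(s,y_i)\,ds\right].
\]
Both terms in the bracket are nonnegative. By LaSalle's principle, $x$ is constant along each orbit in $\Omega$, and~\eqref{eq:memory} then gives $y=H(x)$.
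\end{proof}

Condition~\eqref{eq:curvature} holds for every increasing affine $\Phi$, whatever the strictly increasing function $H$. It also holds for $H(x)=x$, $\phi(y)=(1+y)^2$, and $Y=[0,1]$, which is the example of finite-amplitude invasion in~\cite[Fig.~1]{ab}. Replacing $y$ by $-y$ gives the corresponding result for two decreasing couplings.

\section{Multistability and oscillations on regular graphs}
\label{sec:regular}

We next examine what happens beyond the bound on $E$, and beyond the bound on $\zeta$. All the examples live on regular graphs, where the homogeneous reduction is available but does not detect them.

\subsection{Failure of the sign rule}

\begin{theorem}
\label{thm:failure}
Fix the couplings and any $\zeta>0$.
\begin{enumerate}
\item[(a)] Suppose that $E<1$ on $(0,1)$ and $\min E<-1$. Then every connected undirected regular bipartite graph has, for some $\beta$, two exponentially stable endemic equilibria.
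\item[(b)] Suppose that $|E|>1$ somewhere. Then some regular directed network on four nodes, with self-loops, has a nonconstant periodic orbit for some $\beta$. If $\min E<-1$, the orbit can be chosen to be attracting.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The function $F_+$ runs from $0$ to $\infty$ and decreases on some interval. By Sard's theorem, it takes a regular value in that interval. Let $s<t$ be the smallest and largest preimages of this value. Then $F_+'>0$ at both points, so $|E(s)|<1$ and $|E(t)|<1$. Choose $\beta$ so that $\tau\rho=w(s)/f(t)=w(t)/f(s)$. Assigning $s$ to one side of the graph and $t$ to the other solves~\eqref{eq:equilibrium}, in either order. Both equilibria are stable by Lemma~\ref{lem:local}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:hopf} by a center-manifold reduction at an extremum of $E$. No genericity assumption is needed. We also show there that the self-loops can be removed by enlarging the network.

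For opposite-sign monotone couplings, $E\leq1-x$ holds automatically. The sign rule is therefore replaced by a threshold at
\[
\boxed{\min_{[0,1]}E=-1.}
\]
If $\min E>-1$, then $c>0$. Above $\beta_c$, every network then has a unique endemic state, which is stable for all $\zeta$ and globally attracting under~\eqref{eq:fast}. If $\min E<-1$, then endemic bistability and stable oscillations each occur on some network, for every $\zeta$.

As an example, take $H(x)=x$ and $\phi(y)=e^{-by}$ with $b\geq1$. Then $E=(1-x)(1-bx)$ and $\min E=-(b-1)^2/(4b)$. The threshold is $b=3+2\sqrt2$.

\subsection{Oscillations with slow activity}

Uniqueness and local stability under $|E|<1$ do not depend on $\zeta$. Global convergence does, so the timescale restriction in~\eqref{eq:fast} cannot be deleted.

\begin{theorem}
\label{thm:slow}
There are smooth opposite-sign monotone couplings with $|E(x)|\leq1-x$, and rates $\beta,\zeta$, for which the directed three-cycle has an attracting nonconstant periodic orbit. This orbit coexists with the unique, exponentially stable endemic equilibrium.
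\end{theorem}

The construction is given in Appendix~\ref{app:slow}.

\section{Polynomial bounds on general networks}
\label{sec:count}

Suppose now that $\Phi$ and $H$ are polynomials of degrees $m,n\geq1$. Call an equilibrium \emph{simple} if its Jacobian is invertible. For a set of nodes $S$, let $W_S$ be the corresponding principal submatrix of $W$.

\begin{theorem}
\label{thm:count}
On every network, the number of simple endemic equilibria satisfies
\begin{equation}
\label{eq:count}
\boxed{
N_{\mathrm{endemic}}\leq\sum_{S\neq\emptyset,\ \det W_S\neq0}(mn+1)^{|S|}\leq(mn+2)^N-1.
}
\end{equation}
For all $m,n,N\geq1$, there are couplings of these degrees and an undirected regular network on $N$ nodes, with self-loops, with the following property at $\tau=1$. If $mn$ is odd, there are exactly $(mn+2)^N-1$ simple endemic equilibria, and $\bigl(\frac{mn+3}2\bigr)^N-1$ of them are stable. If $mn$ is even, there are at least $(mn+1)^N$ simple endemic equilibria.
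\end{theorem}

For $N=1$, Eq.~\eqref{eq:count} is the bound $mn+1$ of~\cite{ab}, which is thus attained for all degrees. The first bound in~\eqref{eq:count} can be far smaller than the second. It equals $N(mn+1)$ for a network of rank one and $(N-1)(mn+1)^2$ for a star. We prove~\eqref{eq:count} in Appendix~\ref{app:count} and give the examples here.

\begin{proof}[Construction of the examples]
Let $h$ be a monic polynomial of degree $n$ with $n$ distinct positive roots. Let $p$ have degree $m$, positive leading coefficient, and $m$ distinct real roots close to zero. Then $p\circ h$ has $mn$ simple positive roots. Multiply $p$ by a small positive constant so that $p\circ h>-1$ on $[0,\infty)$. Set
\[
\Phi=1+p,\qquad a=h(0),\qquad H(x)=h(x/\sigma)-h(0),\qquad Y=H([0,1]).
\]
Then $\phi>0$ on $Y$, and $F_-(\sigma s)-1\to p(h(s))$ as $\sigma\downarrow0$. For small $\sigma$, the polynomial $F_--1$ therefore changes sign $mn$ times near zero and is positive just beyond. It equals $-1$ at $x=1$ and has degree $mn+1$. It thus has $mn+1$ simple roots in $(0,1)$. Also, $g(0)-1$ has sign $(-1)^{mn}$.

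Take $W=I+\varepsilon\one\one^\top$ and $\tau=1$. Equation~\eqref{eq:equilibrium} becomes
\[
w(x_i)-f(x_i)=\varepsilon\sum_jf(x_j).
\]
At $\varepsilon=0$ it has $(mn+2)^N$ simple solutions in $[0,1)^N$, and these persist for small $\varepsilon>0$. The $(mn+1)^N$ positive ones remain positive.

If $mn$ is odd, then $(w-f)'(0)=1-g(0)>0$. Near any nonzero solution the right-hand side is positive, so coordinates that vanish at $\varepsilon=0$ become positive. This gives $(mn+2)^N-1$ endemic equilibria. For an isolated node, the Jacobian at an endemic state has negative trace and determinant $\zeta(1-E)/(1-x)$, by~\eqref{eq:linear}. Half of its $mn+1$ endemic states are therefore sinks, and the rest are saddles. Its disease-free state is also a sink. Stability of hyperbolic equilibria is unchanged for small $\varepsilon$, which gives the stated count.
\end{proof}

In particular, reinforcing linear couplings can support $2^N-1$ stable endemic states, whereas their homogeneous dynamics support at most one.

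\section{Discussion}
\label{sec:discussion}

The homogeneous reduction detects the condition $E>1$, under which a node amplifies relative changes in its input. It misses the condition $E<-1$, under which a node amplifies and reverses them. On a network, either is enough to produce several endemic states or periodic orbits.

\subsection{Related uniqueness criteria and feedback models}

The pair of monotonicity conditions in Theorem~\ref{thm:unique}(a) is a classical sufficient condition for nonmonotone fixed-point problems; see Thieme~\cite{thieme} and Zhao~\cite{zhao}. Allen, Arkolakis, and Li~\cite{aal} use elasticity bounds to obtain uniqueness on all networks in economic models, together with a converse. Our uniqueness step is this known contraction argument, applied in the variable $w$. Bounding upper and lower limits by each other is also standard, both in the fluctuation method~\cite{zhao} and in small-gain theorems~\cite{ess}, and the case $|\gamma|<1$ of Theorem~\ref{thm:global} is of this type. The additional step here is to treat large and small fluctuations separately. This reaches the sharp bound on $E$ with a timescale condition that is uniform over networks.

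The energy in Theorem~\ref{thm:energy} follows the pattern of Cohen and Grossberg~\cite{cg} and of Angeli's counterclockwise systems~\cite{angeli}, with a node term $\Psi$ constructed for this model. The root count in Appendix~\ref{app:count} uses a degeneration in the spirit of Huber and Sturmfels~\cite{hs}.

Among epidemic models, Wang et al.~\cite{wang} prove convergence in discrete time for a particular instantaneous distancing law. Bizyaeva et al.~\cite{bizyaeva} show that risk aversion can destabilize a uniform endemic state. In their model, feedback acts on the receiving node and is driven through a second network. Achterberg, Sensi, and Sottile~\cite{ass} find limit cycles in a multigroup model with adaptive links. In Theorem~\ref{thm:failure}, the network is fixed and each node's activity responds only to its own infection.

\subsection{Implications for neurodegenerative disease}

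A protein that suppresses activity, and whose release is promoted by activity, forms an opposite-sign loop. Within this model, these signs alone do not exclude tipping between disease states. What matters is how steeply the output of a region falls as its pathology rises. Since neuronal activity is much faster than protein clearance, the small-$\zeta$ regime of Theorem~\ref{thm:global} is the natural one, and its hypothesis can be checked without knowing the connectome.

\subsection{Limitations and outlook}

Our results concern the deterministic model with identical, local, first-order activity. They do not cover direct coupling between the activities of different nodes. Uniqueness is characterized completely, but the dynamics are not classified in the borderline case $c=0$. The constant in~\eqref{eq:fast} is not claimed to be optimal, and we do not know whether the curvature bound in~\eqref{eq:curvature} is needed. For even $mn$ and $N\geq2$, we have only located the maximal number of simple endemic equilibria between $(mn+1)^N$ and $(mn+2)^N-1$.

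\appendix

\section{Periodic orbits on four nodes}
\label{app:hopf}

We prove Theorem~\ref{thm:failure}(b). If $\min E<-1$, let $x_0$ minimize $E$ on $[0,1]$. Otherwise let $x_0$ maximize $E$. In both cases $x_0\in(0,1)$, and $E_0=E(x_0)$ satisfies $|E_0|>1$. Moreover, $|E|\leq|E_0|$ near $x_0$. Put $\nu_0=1/E_0$ and $k=1/(1-x_0)$, and choose $\beta$ so that $\tau=w(x_0)/f(x_0)$.

\subsection{Linearization and reduction}

Let $C$ be the cyclic shift on four nodes, and set
\[
W=\frac{1+\nu-\varepsilon}{2}\,I+\varepsilon C+\frac{1-\nu-\varepsilon}{2}\,C^2.
\]
For $\nu$ near $\nu_0$ and small $\varepsilon>0$, this is a regular network with $\rho=1$. Its eigenvalues are $1$, $1-2\varepsilon$, and $\nu\pm i\varepsilon$. The homogeneous state $x=x_0\one$ is an equilibrium for all $(\nu,\varepsilon)$. By~\eqref{eq:linear}, each eigenvalue $\mu$ of $W$ contributes the two roots of
\[
\lambda^2+\bigl[1+\zeta(k-\mu)\bigr]\lambda+\zeta k(1-\mu E_0)=0.
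\]
For $\mu=1$, both roots are off the imaginary axis, and both have negative real part if $E_0<-1$. For $\mu=\nu_0$, one root is negative and the other is zero. The zero root continues to a holomorphic function $\lambda(\mu)$, which is real for real $\mu$, with
\begin{equation}
\label{eq:crossing}
\lambda'(\nu_0)=\frac{\zeta kE_0}{1+\zeta(k-\nu_0)}\neq0.
\end{equation}

Near $(\nu,\varepsilon)=(\nu_0,0)$ there is therefore a two-dimensional, parameter-dependent center manifold, which can be chosen invariant under $C$~\cite{kuz}. We use $u_1=x_1-x_3$ and $u_2=x_2-x_4$ as coordinates on it. The shift acts on $u=u_1+iu_2$ by a quarter turn. After replacing $u$ by $\bar u$ if necessary, this symmetry forces the form
\begin{equation}
\label{eq:hopf}
\dot u=\lambda(\nu+i\varepsilon)\,u+Au|u|^2+B\bar u^3+O(|u|^5),
\end{equation}
where $A$ and $B$ depend continuously on the parameters.

\subsection{Cubic coefficient}

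At $\varepsilon=0$, the pairs $\{1,3\}$ and $\{2,4\}$ are identical and uncoupled. Each has an odd scalar center-manifold equation
\[
\dot u_j=\lambda(\nu)u_j+\kappa(\nu)u_j^3+O(u_j^5).
\]
Taylor coefficients do not depend on the choice of center manifold. Since $u_1^3+iu_2^3=\frac34u|u|^2+\frac14\bar u^3$, we get $A=\frac34\kappa(\nu_0)$ at $(\nu_0,0)$.

We find the sign of $\kappa(\nu_0)$ from the equilibria of one pair. By~\eqref{eq:crossing} and the implicit function theorem, each small $u_1>0$ is an equilibrium for some $\nu$ near $\nu_0$, and
\begin{equation}
\label{eq:branch}
\lambda(\nu)=-\kappa(\nu_0)u_1^2+o(u_1^2).
\end{equation}
Write $w_j=w(x_j)$ and $f_j=f(x_j)$. At this equilibrium,~\eqref{eq:equilibrium} gives
\[
w_1+w_3=\tau(f_1+f_3),\qquad w_1-w_3=\tau\nu(f_1-f_3).
\]
Let $t=\frac12\log(w_1/w_3)$, which is asymptotic to a positive multiple of $u_1$. Dividing the two equations yields $\tanh t=\nu\tanh\bigl(\frac12\log(f_1/f_3)\bigr)$. Since $|E|\leq|E_0|$ near $x_0$, we have $\frac12|\log(f_1/f_3)|\leq|E_0|t$. Hence
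\[
|\nu|\geq\frac{\tanh t}{\tanh(|E_0|t)}=|\nu_0|\Bigl[1+\frac{E_0^2-1}{3}\,t^2+O(t^4)\Bigr].
\]
Now $\lambda'(\nu_0)$ and $\nu_0$ have the same sign. So $\lambda(\nu)$ is at least a positive multiple of $u_1^2$, and~\eqref{eq:branch} gives $\kappa(\nu_0)<0$.

Thus $\operatorname{Re}A<0$ near $(\nu_0,0)$. By~\eqref{eq:crossing}, we can use $\lambda=\sigma+i\omega$ as the parameter in place of $(\nu,\varepsilon)$. Fix a small $\omega\neq0$ with the sign of $E_0$, so that $\varepsilon>0$, and let $\sigma$ cross zero. Equation~\eqref{eq:hopf} has no quadratic terms, so its first Lyapunov coefficient has the sign of $\operatorname{Re}A$. The Hopf theorem~\cite{kuz} gives, for small $\sigma>0$, a periodic orbit that is hyperbolic and attracting within the center manifold. If $E_0<-1$, all transverse directions are stable too. This proves Theorem~\ref{thm:failure}(b).

\subsection{Removing self-loops}

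Replace $W$ by $W\otimes(\one\one^\top-I)/(M-1)$, where the second factor has size $M\geq3$. This network is regular and has no self-loops. States that agree across the $M$ copies of each node follow the original dynamics. In the transverse variational equations, the coupling is multiplied by $-1/(M-1)$. They are therefore $O(1/M)$ perturbations of the exponentially stable system
\[
\delta\dot x_i=-\zeta(1+r_i)\,\delta x_i,\qquad \delta\dot y_i=-\delta y_i+H'(x_i)\,\delta x_i.
\]
A hyperbolic attracting orbit thus remains attracting for large $M$.

\section{A stable cycle with slow activity}
\label{app:slow}

We prove Theorem~\ref{thm:slow}. Call a hyperbolic attracting periodic orbit a \emph{stable cycle}. Stable cycles persist under small $C^1$ perturbations. We also use the following form of Fenichel's theorem~\cite{fenichel}. In a smooth slow--fast system whose fast Jacobian is Hurwitz along the critical manifold, a stable cycle of the reduced flow gives a stable cycle of the full system for all sufficiently small timescale ratios.

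Let $p$ be smooth and compactly supported, with $p(X)=X^3-X^5$ on $[-1,1]$. For small $\eta>0$, set
\[
h(X)=X+\eta p(X),\qquad G(X,V)=\frac{h(X)-h(V)}{h'(V)},\qquad b=2-\frac\eta{36}.
\]
Then $h'$ is bounded above and below by positive constants. Let $C$ be the cyclic shift on three nodes. We first find a stable cycle of
\begin{equation}
\label{eq:six}
\zeta^{-1}\dot X=(C-kI)X-bCV,\qquad \dot V_i=G(X_i,V_i),
\end{equation}
with $k>1$, and then embed it in~\eqref{eq:model}.

\subsection{Reduction to the plane}

The matrix $C-kI$ is Hurwitz. The reduced flow of~\eqref{eq:six} as $\zeta\to\infty$ is given by $X=-b(kI-C)^{-1}CV$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, put $U=\Pi V$, and let $Z$ be the mean of $X$. With $\varepsilon=(k-1)/b$, we have
\[
V=U-\varepsilon Z\one,\qquad X=B_kU+Z\one,\qquad B_k=-b(kI-C)^{-1}C\big|_{\one^\perp}.
\]
The reduced flow becomes
\begin{equation}
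\label{eq:three}
\dot U=\Pi G(X,V),\qquad \varepsilon\dot Z=-\frac13\sum_iG(X_i,V_i).
\end{equation}
On $\one^\perp$, the shift $C$ is a rotation through $2\pi/3$. Hence $B_k$ is smooth at $k=1$, and $B_1=\frac b2(I+J/\sqrt3)$ for a quarter turn $J$.

System~\eqref{eq:three} is again slow--fast. Since $\partial_XG$ is bounded below by a positive constant, its critical manifold at $\varepsilon=0$ is an attracting graph $Z=Z(U)$. We have
\[
G(X,V)=X-V+\eta R(X,V)+O(\eta^2),
\qquad
R(X,V)=p(X)-p(V)-p'(V)(X-V).
\]
It follows that $Z(U)=O(\eta)$ on compact sets, and the flow on this graph is
\begin{equation}
\label{eq:two}
\dot U=\frac{JU}{\sqrt3}
+\eta\Bigl[-\frac1{72}\Bigl(U+\frac{JU}{\sqrt3}\Bigr)+\Pi R\Bigl(U+\frac{JU}{\sqrt3},\,U\Bigr)\Bigr]+O(\eta^2).
\end{equation}

\subsection{Averaging}

The orbits at $\eta=0$ have $U_i=A\cos\theta_i$ and $D_i:=(JU)_i/\sqrt3=\pm A\sin\theta_i/\sqrt3$, with uniformly rotating phases. For $A<\sqrt3/2$, both arguments of $R$ lie in $[-1,1]$. At each node we then have
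\[
R(U+D,U)=3UD^2+D^3-\bigl(10U^3D^2+10U^2D^3+5UD^4+D^5\bigr).
\]
To first order in $\eta$, the average of $\frac d{dt}\frac12|U|^2$ over one turn is therefore
\[
3\eta\Bigl[-\frac{A^2}{144}+\frac{A^4}{8}-\frac{35A^6}{144}\Bigr]
=-\frac{\eta A^2}{48}\bigl(1-18A^2+35A^4\bigr).
\]
This has a simple zero at $A^2=(9+\sqrt{46})/35<3/4$, where it changes from positive to negative. By the averaging theorem~\cite{gh}, Eq.~\eqref{eq:two} has a stable cycle for small $\eta>0$.

Fix such an $\eta$. By Fenichel's theorem,~\eqref{eq:three} has a stable cycle for some $k>1$. Fix this $k$. A second application gives a stable cycle of~\eqref{eq:six} for some large $\zeta$, which we also fix.

\subsection{Embedding in the spreading model}

Let $x_0=1-1/k$. Choose a smooth function $\vartheta$ supported in $(0,1)$, with $0\leq\vartheta\leq1$ and $\vartheta(x_0)=1$. For $\sigma>0$, define
\[
g(x)=\exp\Bigl(-b\int_0^x\frac{\vartheta(s)}{s}\,ds\Bigr),\qquad
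H(x)=h\Bigl(\frac{x-x_0}{\sigma x_0}\Bigr)-h\Bigl(-\frac1\sigma\Bigr),\qquad
\phi=g\circ H^{-1}.
\]
Then $H$ is increasing with $H(0)=0$, and $\phi$ is positive and nonincreasing. Since $0<b<2$, the elasticity $E=(1-x)(1-b\vartheta)$ satisfies $|E|\leq1-x$.

Take $W=C$ and $\tau=1/F_-(x_0)$. Substitute $x_i=x_0(1+\sigma X_i)$ and $y_i=H(x_0(1+\sigma V_i))$ into~\eqref{eq:model}. The activity equations become exactly $\dot V_i=G(X_i,V_i)$, and the infection equations become
\[
\zeta^{-1}\dot X=(C-kI)X-bCV+O(\sigma),
\]
with the error measured in $C^1$ on compact sets. The stable cycle of~\eqref{eq:six} therefore persists for small $\sigma$. Theorem~\ref{thm:unique} gives uniqueness and stability of the endemic equilibrium $x=x_0\one$. This proves Theorem~\ref{thm:slow}.

\section{Counting equilibria by principal minors}
\label{app:count}

We prove~\eqref{eq:count}. The polynomial $f$ has degree $d=mn+1$, and we call its leading coefficient $f_d$. Put $B=\tau W$ and
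\[
\mathcal F:(\mathbb C\setminus\{1\})^N\longrightarrow\mathbb C^N,
\qquad \mathcal F(x)=w(x)-Bf(x).
\]
Eliminating $y$ shows that an equilibrium is simple exactly when $D\mathcal F$ is invertible there. Take any $K$ simple endemic equilibria. They persist under a small change of $\tau$, so we may assume that $D\mathcal F(0)=I-g(0)B$ is invertible as well. By the inverse function theorem, every point near $0$ then has at least $K+1$ preimages.

A dominant morphism between irreducible complex varieties of equal dimension has fibers of a constant finite cardinality $\delta$ over a nonempty Zariski open set $\mathcal O$~\cite{harris}. This applies to $\mathcal F$, and $K+1\leq\delta$. It suffices to show that
\begin{equation}
\label{eq:degree}
\delta\leq\sum_{\det B_S\neq0}d^{|S|},
\end{equation}
where the empty set is now included and contributes one.

For each $S$, write $T$ for its complement. By avoiding finitely many proper linear subspaces, choose $b\in\mathcal O$ with two properties. If $B_S$ is singular, then $b_S$ is not in its range. If $B_S$ is invertible, then no entry of
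\[
\alpha_S=-B_S^{-1}b_S\qquad\text{or of}\qquad b_T+B_{TS}\alpha_S
\]
vanishes. The line through $b$ leaves $\mathcal O$ at only finitely many points. For small $s>0$, the equation
\begin{equation}
\label{eq:degenerate}
s^d\mathcal F(x)=b
\end{equation}
therefore has $\delta$ distinct solutions. Pass to a sequence $s\to0$ along which every coordinate of every solution converges in the Riemann sphere.

Consider one of these solutions, and let $S$ be the set of its coordinates that tend to infinity. Then $w(x_S)$ and $f(x_T)$ stay bounded. The rows $S$ of~\eqref{eq:degenerate} give $B_S\,s^df(x_S)\to-b_S$. Hence $b_S$ lies in the range of $B_S$, so $B_S$ is invertible. Introduce the variables
\[
p_i=sx_i\quad(i\in S),\qquad p_j=s^dw(x_j)\quad(j\in T).
\]
Along a further subsequence, $p$ converges to a solution $p^0$ of
\begin{equation}
\label{eq:limit}
-f_dB_S\,p_S^{\,d}=b_S,\qquad p_T-f_dB_{TS}\,p_S^{\,d}=b_T,
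\end{equation}
where powers are taken componentwise. By the choice of $b$, this system has exactly $d^{|S|}$ solutions. Each has nonzero coordinates and an invertible Jacobian.

In the new variables, $w(x_i)=p_i/(s-p_i)$ for $i\in S$, and $s^df(p_i/s)$ is a polynomial. For $j\in T$, we have $x_j=p_j/(s^d+p_j)$. Equation~\eqref{eq:degenerate} thus extends holomorphically to a neighborhood of $(p^0,0)$, and it reduces to~\eqref{eq:limit} at $s=0$. By the implicit function theorem, it has only one solution near $p^0$ for each small $s$.

Distinct solutions of~\eqref{eq:degenerate} therefore give distinct pairs $(S,p^0)$. This proves~\eqref{eq:degree}, and with it the first inequality in~\eqref{eq:count}. The second follows from $\sum_Sd^{|S|}=(d+1)^N$.

\end{document}
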